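\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks[2]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\Mean}{\mathbf{E}}
\newcommand{\Ec}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem{rem}{Remark}

\title{Sharp thresholds for piecewise affine subsolutions\\
of linear-convex stochastic control problems}
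\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$-step random walk discretizations of control problems with linear
dynamics, additive Brownian noise, a compact convex action set, and convex costs of
at most quadratic growth. The best lower bound given by a subsolution with $K$
hyperplanes per time step rises in stages. If $r$ is an integer not exceeding the
noise dimension and $N^{r/2}\ll K\ll N^{(r+1)/2}$, it converges to the solution of a
Hamilton--Jacobi--Bellman equation whose second order term retains only the $r$
largest eigenvalues. The cutting plane algorithm of Bet and Fischer is slower than
this. For non-degenerate noise in dimension $d$, its lower bound is asymptotically
at most the noiseless value during the first $o(N^{3/2})$ iterations. If the
terminal cost is also smooth and strongly convex, then on every instance the number
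of iterations needed for a small fixed accuracy is of exact order $N^{1+d/2}$, in
probability.
\end{abstract}

\medskip
{\small\textbf{MSC2020 subject classifications:} (Primary) 90C39, 93E20,
(Secondary) 49L25, 90C15, 90C60.}

\section{Introduction}

In this paper, we determine how much of the cost of Brownian noise can be certified
by a piecewise affine subsolution when the time step is small. The question comes
from the work of Bet and Fischer \cite{BF}. Their algorithm alternates between
simulating a trajectory and adding one supporting hyperplane at each of its points.
On deterministic problems it reaches high accuracy in twenty iterations, even with
$20000$ time steps. Once noise is added, the lower bound stalls. In their
five-dimensional test it ends up below the value of the same problem \emph{without}
noise. We prove that there are two obstructions, one for all piecewise affine
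subsolutions and a further one for the algorithm, and we find the size of both.

Our setting is that of the experiments in \cite{BF}. The dynamics
$dX=(AX+B\gamma)\,dt+C\,dW$ in $\R^d$ are discretized in $N$ steps, with a simple
random walk in place of the $d_1$-dimensional Wiener process. The matrix $C$ has rank
$d_1$, actions lie in a compact convex set $\Gamma$, and the running and terminal
costs $f,F$ are non-negative, convex and of at most quadratic growth. For
$r\in\{0,\ldots,d_1\}$, consider the equation
\begin{equation}\label{eq:pde}
 \partial_tV^r+\min_{\gamma\in\Gamma}\bigl\{f(x,\gamma)+(Ax+B\gamma)\cdot DV^r\bigr\}
 +\frac12\sum_{i=1}^r\lambda_i\bigl(C^\top D^2V^r\,C\bigr)=0,\qquad V^r(T,\cdot)=F,
\end{equation}
where $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. For $r=0$ this is the
Hamilton--Jacobi--Bellman equation of the noiseless problem, and for $r=d_1$ that of
the original one.

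Our first result, Theorem~\ref{thm:size}, concerns arbitrary subsolutions made of $K$
hyperplanes per time step. It shows that the best lower bound they give at the
initial state $x_0$ satisfies
\[
 \text{best lower bound}\ \longrightarrow\ V^r(0,x_0)
 \qquad\text{if}\quad N^{r/2}\ll K\ll N^{(r+1)/2}.
\]
For $r=d_1$ no upper restriction on $K$ is needed. If $F$ is smooth and strongly
convex in the directions of the noise, the $d_1+1$ limits are distinct. Each further
direction of noise then costs a factor $\sqrt N$, and the number of hyperplanes needed
for a small fixed accuracy has exact order $N^{d_1/2}$. The exponent involves the
noise dimension only, in line with the emphasis of \cite{BF} on low-dimensional noise.
Our constants do depend on $d$. Note that on a ball the value function itself can be
approximated from below with a number of hyperplanes that does not depend on $N$.
The growth in $N$ is forced by the subsolution inequality.

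Our second result, Theorem~\ref{thm:alg}, shows that the algorithm of \cite{BF} loses
another factor $N$. If $d_1=d$ and $r<d$, it needs at least of order $N^{1+(r+1)/2}$
iterations to exceed $V^r(0,x_0)$ by a fixed amount, except with exponentially small
probability. For $r<d_1<d$ the same holds with an arbitrarily small loss in the
exponent. If $d_1=d$ and $F$ is smooth and strongly convex, we deduce in
Theorem~\ref{thm:sharp} that the number of iterations needed for a small fixed
accuracy has exact order $N^{1+d/2}$. This is the number of space-time nodes of a
standard explicit finite difference scheme on a bounded domain. All these statements
concern the lower bound. We do not claim that the induced feedback strategy is poor.

The algorithm belongs to the family of stochastic dual dynamic programming methods
that goes back to Pereira and Pinto \cite{PP}. Lan \cite{Lan} and Zhang and Sun
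\cite{ZS} gave the first iteration bounds for such methods. For convex problems,
\cite{ZS} also contains a worst-case lower bound of order $(N/\varepsilon)^{d/2-1}$,
obtained on instances built for the purpose. Barros and Guigues \cite{BG} give
dimension-free bounds for a variant under strong convexity, at the price of a
dependence on the horizon that is at least exponential. The closest work is that of
Lecl\`ere \cite{Lec}, who proved that random forward passes need only polynomially
many iterations in the horizon: for Lipschitz cuts on compact state sets, an error
$\varepsilon$ \emph{per stage} costs $O(N\varepsilon^{-(d+1)})$ iterations. Our upper
bound on the number of iterations (Proposition~\ref{prop:upper}) follows his argument,
which rests on an identity of Efroni et al.\ \cite{EMGM}. We add a smoothing step
familiar from the approximation of convex bodies \cite{BI}. Our main contributions are
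the limit theorem and the lower bounds. In contrast to worst-case results, they hold
for each fixed problem as the time step is refined.

The second order operator in \eqref{eq:pde} is a truncated Laplacian. Evolution
equations of this kind, and games that approximate them, are studied in \cite{AB,BER}.
We are not aware of an earlier link between them and cutting plane methods.

The proofs turn a subsolution, by convex duality, into a Markov chain on its
hyperplanes that is driven by the noise. The subsolution gains from the noise only as
far as the slope of this chain is correlated with it. The chain is a finite automaton
reading random bits, so the case $r=0$ is related to the memory lower bounds for the
coin problem in \cite{BGW,BGZ}. We limit the rank of the correlation by a discrete
analogue of Krylov's estimate \cite[Chapter~2]{Kry}, with a test function obtained
from the variational principle of semi-discrete transport \cite{AHA}. The matching
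construction uses a perfect information relaxation (cf.\ \cite{BSS}) over short time
blocks. For the algorithm, the chain can only move to hyperplanes that are at least as
old as the current one. This leads to a last passage problem, which we treat by a
first moment bound of the kind used for increasing subsequences \cite{Ham}.

Section~\ref{sec:problem} sets up the problem and constructs the functions $V^r$.
Section~\ref{sec:algorithm} recalls the algorithm and bounds its error from above. The
limit theorem is proved in Section~\ref{sec:size}, and the thresholds for the
algorithm in Section~\ref{sec:thresholds}. Section~\ref{sec:numerics} compares the
results with the experiments of \cite{BF}.

\section{The optimization problem}\label{sec:problem}

Fix $T>0$, $x_0\in\R^d$, a set $\Gamma\subset\R^{d_2}$, and matrices $A,B,C$ of sizes
$d\times d$, $d\times d_2$, $d\times d_1$, where $d_1\ge1$. For $N\in\mathbb N$ put
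$h\doteq T/N$, $\Phi\doteq I+hA$, and
\[
 \Psi(x,\gamma,y)\doteq\Phi x+hB\gamma+\sqrt h\,Cy .
\]
The noise variables $\xi,\xi_1,\xi_2,\ldots$ are independent and uniform on
$\{-1,1\}^{d_1}$. The Bellman operator and the value function are
\[
 \cL g(x)\doteq\min_{\gamma\in\Gamma}\bigl\{hf(x,\gamma)+\Mean\, g(\Psi(x,\gamma,\xi))\bigr\},
 \qquad V_h(j,\cdot)\doteq\cL^{N-j}F .
\]
The following two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\Gamma$ is non-empty, compact and convex, and $C$ has rank $d_1$.
\item[(A2)] $f\colon\R^d\times\Gamma\to[0,\infty)$ is continuous and jointly convex,
$F\colon\R^d\to[0,\infty)$ is convex, and both are at most $c_0(1+|x|^2)$ for some
$c_0>0$.
\end{itemize}
The third is used only where stated, to separate the functions $V^r$.
\begin{itemize}
\item[(A3)] $F$ is twice continuously differentiable with bounded Hessian, and
$C^\top D^2F\,C\ge\alpha I$ on $\R^d$ for some $\alpha>0$.
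\end{itemize}
The letter $c$ denotes positive constants that may change from line to line, and
$a\lesssim b$ means $a\le cb$. Unless stated otherwise, these constants depend only on
$A,B,C,\Gamma,f,F,T,x_0$. We always take $N$ large; in particular $h\le1$ and
$h|A|\le1/2$. We will use that a non-negative convex function of at most quadratic
growth has subgradients of at most linear growth.

\begin{definition}
A \emph{subsolution of size $K$} is a function $w$ on $\{0,\ldots,N\}\times\R^d$ such
that each $w(j,\cdot)$ is the maximum of at most $K$ affine functions, called its
\emph{hyperplanes}, and
\[
 w(N,\cdot)\le F,\qquad w(j,\cdot)\le\cL\,w(j+1,\cdot)\quad\text{for }j<N.
\]
We write $W(N,K)$ for the supremum of $w(0,x_0)$ over all subsolutions of size $K$.
\end{definition}

Since $\cL$ is monotone, $W(N,K)\le V_h(0,x_0)$. In \cite{BF} subsolutions are also
required to be bounded from below. This can be arranged by adding the zero hyperplane.

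Let $\mathcal P_r$ be the set of orthogonal projections of rank $r$ in $\R^{d_1}$, and
set
\[
 \cD_hg(x)\doteq\min_{\gamma\in\Gamma}\{hf(x,\gamma)+g(x+hAx+hB\gamma)\},\qquad
 \cN_h^rg(x)\doteq\max_{\Pi\in\mathcal P_r}\Mean\, g(x+\sqrt h\,C\Pi\xi).
\]
Define $\tilde\cN_h^r$ in the same way with a standard normal vector in place of $\xi$.
These operators are monotone, commute with the addition of constants, and preserve
convexity. Put
\[
 V_h^r(j,\cdot)\doteq(\cD_h\cN_h^r)^{N-j}F .
\]
This is the value of a game in which an opponent selects, at each step, $r$ directions
of the noise to be switched on. Note that $V_h^{d_1}=V_h$.

\begin{proposition}\label{prop:limit}
As $h\to0$, $V_h^r(\lfloor t/h\rfloor,x)$ converges locally uniformly to a viscosity
solution $V^r(t,x)$ of \eqref{eq:pde}. The limit is the same if $\cN_h^r$ is replaced
by $\tilde\cN_h^r$. Moreover,
\[
 V^0(0,x_0)\le V^1(0,x_0)\le\cdots\le V^{d_1}(0,x_0),
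\]
and all inequalities are strict under \emph{(A3)}.
\end{proposition}

\begin{proof}
Let $\cT=\cT_r$ be $\cD_h\cN_h^r$ or $\cD_h\tilde\cN_h^r$. Consider the processes
$Y_0=x$, $Y_{l+1}=\Psi(Y_l,\gamma_l,\Pi_l\xi_{l+1})$, with the corresponding noise law
and adapted $\gamma_l\in\Gamma$, $\Pi_l\in\mathcal P_r$. For $i\le N$ and each fixed
$q\ge2$ they satisfy the usual bounds $\Mean|Y_i|^q\lesssim1+|x|^q$ and
$\Mean|Y_i-x|^2\lesssim ih(1+|x|^2)$. Taking $\gamma$ optimal for $g'$ and $\Pi$ optimal
for $g$ at each step gives
\begin{equation}\label{eq:stability}
 \cT^ig(x)-\cT^ig'(x)\le\sup\Mean\,(g-g')(Y_i),
\end{equation}
with the supremum over all such processes.

Suppose first that $f$ and $F$ are Lipschitz in $x$, uniformly in $\gamma$. From
$\Lip(\cT g)\le h\Lip(f)+(1+h|A|)\Lip(g)$ we see that the functions $\cT^lF$, $l\le N$,
are uniformly Lipschitz. Hence
$|\cT^{l+i}F-\cT^lF|(x)\lesssim\sqrt{ih}\,(1+|x|)$, and locally uniform limits exist
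along subsequences. We have $\max_{\Pi\in\mathcal P_r}\tr(\Pi M)=\sum_{i\le r}\lambda_i(M)$
for symmetric $M$, so by Taylor's formula the monotone scheme $\cT$ is consistent with
\eqref{eq:pde}. By the argument of Barles and Souganidis \cite{BS}, each limit is a
viscosity solution. Now \eqref{eq:pde} is an Isaacs equation with compact control sets
and continuous coefficients that are uniformly Lipschitz in $x$. Such an equation has
at most one continuous viscosity solution of linear growth \cite[Section~5]{BL}. This
proves convergence.

In general, replace $f$ by $f_L(x,\gamma)\doteq\min_y\{f(y,\gamma)+L|x-y|\}$, and $F$ by
the analogous $F_L$. These costs satisfy (A2), are $L$-Lipschitz in $x$, and agree with
$f,F$ where $c(1+|x|)\le L$. So $f-f_L$ and $F-F_L$ lie between $0$ and
$c(1+|x|)^3/L$. By the moment bounds,
\begin{equation}\label{eq:truncation}
 \text{replacing $(f,F)$ by $(f_L,F_L)$ changes $\cT^iF(x)$ by at most $c(1+|x|)^3/L$,}
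\end{equation}
uniformly in $h$ and $i\le N$. Convergence follows, and the limit solves
\eqref{eq:pde} by stability of viscosity solutions.

For the remaining claims we use Gaussian noise. By Jensen's inequality,
$\tilde\cN_h^rg\le\tilde\cN_h^{r+1}g$ for convex $g$, which gives the ordering. Assume
(A3). Then $(\cT_rF-F)/h$ is bounded by $c(1+|x|^2)$ and converges locally uniformly to
a continuous function $g_r$, and $g_{r+1}-g_r\ge\alpha/2$. Choose a ball $Q$ such that
$\Prb(Y_i\in Q)\ge1/2$ for all $i\le N$ and all the above processes started at $x_0$.
Apply \eqref{eq:stability}, in both directions, to the pair $\cT_rF$, $F$, and sum over
$i<m\doteq\lfloor t/h\rfloor$. For a small fixed $t>0$ and all small $h$ this gives
$|\cT_r^mF-F-mhg_r|\le mh\alpha/8$ on $Q$, for every $r$. The non-negative function
$\cT_{r+1}^mF-\cT_r^mF$ is therefore at least $mh\alpha/4$ on $Q$. Using
\eqref{eq:stability} again,
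\[
 \cT_{r+1}^NF(x_0)-\cT_r^NF(x_0)\ge
 \cT_r^{N-m}\cT_{r+1}^mF(x_0)-\cT_r^{N-m}\cT_r^mF(x_0)\ge mh\alpha/8 ,
\]
and the right-hand side tends to $t\alpha/8$.
\end{proof}

\begin{example}
If $A=0$, $B=0$, $C=I$, $f=0$ and $F(x)=|x|^2$, then $V^r(0,x_0)=|x_0|^2+rT$. Here $V^r$
accounts for the fraction $r/d$ of the cost of the noise.
\end{example}

\section{The algorithm}\label{sec:algorithm}

We run the scheme of \cite{BF} from the fixed initial state $x_0$ and the subsolution
$w^{(0)}\equiv0$, whose hyperplanes we denote by $\ell_j^0\equiv0$. Iteration $k\ge1$
uses fresh noise variables $\xi_1^k,\ldots,\xi_N^k$. Minimizers and supporting
hyperplanes may be selected by any measurable rule that depends only on what has been
generated so far. Let $\cF_k$ be the $\sigma$-algebra generated by the first $k$
iterations.

\begin{algorithm}[ht]
\caption{Iteration $k$}
\begin{algorithmic}
\STATE Set $X_0^k\doteq x_0$.
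\FOR{$j=0,\ldots,N-1$}
\STATE Let $\gamma_j^k$ attain the minimum in $\cL\,w^{(k-1)}(j+1,\cdot)(X_j^k)$, and set
$X_{j+1}^k\doteq\Psi(X_j^k,\gamma_j^k,\xi_{j+1}^k)$.
\ENDFOR
\FOR{$j=N,\ldots,0$}
\STATE Let $\ell_j^k$ be a supporting hyperplane at $X_j^k$ of $F$ if $j=N$, and of
$\cL\,w^{(k)}(j+1,\cdot)$ if $j<N$.
\STATE Set $w^{(k)}(j,\cdot)\doteq\max\{w^{(k-1)}(j,\cdot),\ell_j^k\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By monotonicity of $\cL$, the function $w^{(n)}$ is a subsolution of size $n+1$; see
\cite[Proposition~1]{BF}. In particular $0\le w^{(n)}\le V_h\lesssim1+|x|^2$. The next
estimate adapts the volume argument of \cite{Lec}.

\begin{proposition}\label{prop:upper}
For all $n\ge1$, $\ \Mean\bigl[V_h(0,x_0)-w^{(n)}(0,x_0)\bigr]\le cNn^{-2/(d+2)}$.
\end{proposition}

\begin{proof}
Put $\delta_j^k\doteq(w^{(k)}-w^{(k-1)})(j,X_j^k)\ge0$. By construction, $\delta_j^k$ is
at least the value at $X_j^k$ of $\cL\,w^{(k-1)}(j+1,\cdot)-w^{(k-1)}(j,\cdot)$ if $j<N$,
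and of $F-w^{(k-1)}(N,\cdot)$ if $j=N$. Given $\cF_{k-1}$, the expected sum of these
residuals telescopes to the expected cost of the $k$-th trajectory minus
$w^{(k-1)}(0,x_0)$. That cost is at least $V_h(0,x_0)$. Since $w^{(k-1)}\le w^{(n)}$,
\begin{equation}\label{eq:gap}
 n\,\Mean\bigl[V_h(0,x_0)-w^{(n)}(0,x_0)\bigr]\le\sum_{j=0}^N\Mean\sum_{k=1}^n\delta_j^k .
\end{equation}

Fix $j$, and let $g_k(y)\doteq\min_x\{w^{(k)}(j,x)+|x-y|^2/2\}$. Both $g_k$ and
$|\cdot|^2/2-g_k$ are convex. Hence $G\doteq g_k-g_{k-1}$ is non-negative and
$G+|\cdot|^2/2$ is convex. Let $p$ be a subgradient of $w^{(k)}(j,\cdot)$ at $X_j^k$, and
put $y\doteq X_j^k+p$. The minimum defining $g_k(y)$ is attained at $X_j^k$, so
$G(y)\ge\delta_j^k$. It follows that
$G(y+z)+G(y-z)\ge2\delta_j^k-|z|^2\ge\delta_j^k$ whenever $|z|^2\le\delta_j^k$. As
$|y|+(\delta_j^k)^{1/2}\lesssim1+|X_j^k|$, we obtain
\[
 \sum_{k=1}^n\frac{(\delta_j^k)^{1+d/2}}{(1+|X_j^k|)^{d+3}}
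 \lesssim\int_{\R^d}\frac{g_n(y)-g_0(y)}{(1+|y|)^{d+3}}\,dy\lesssim1 .
\]
Each moment of $X_j^k$ is bounded uniformly in $j,k,N$. H\"older's inequality now gives
$\Mean\sum_{k\le n}\delta_j^k\lesssim n^{d/(d+2)}$, and we conclude by \eqref{eq:gap}.
\end{proof}

\section{Convergence for subsolutions of a given size}\label{sec:size}

We begin by attaching a Markov chain to a subsolution.

\begin{lemma}\label{lem:successor}
Let $\cH$ be a finite family of affine functions with maximum $g$, and let $\ell\le\cL g$
be affine. There is a random element $\ell'$ of $\cH$, defined jointly with $\xi$, such
that
\begin{equation}\label{eq:successor}
 \ell(x)\le hf(x,\gamma)+\Ec\,\ell'(\Psi(x,\gamma,\xi))
 \qquad\text{for all }x\in\R^d,\ \gamma\in\Gamma .
\end{equation}
Suppose that $\ell(\bar x)=\cL g(\bar x)$ and that $\bar\gamma$ attains the minimum in
$\cL g(\bar x)$. Then equality holds in \eqref{eq:successor} at $(\bar x,\bar\gamma)$, and
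$\ell'=g$ at $\Psi(\bar x,\bar\gamma,\xi)$ almost surely.
\end{lemma}

\begin{proof}
The possible joint laws of $(\xi,\ell')$ form a compact convex set. The right-hand side
of \eqref{eq:successor} minus the left-hand side is affine in this law, and convex and
continuous in $(x,\gamma)$. For each $(x,\gamma)$, its maximum over the laws is
non-negative. By the minimax theorem \cite{Sion}, one law works for all $(x,\gamma)$.
The last two claims follow from $\ell'\le g$.
\end{proof}

We call $\ell'$ the \emph{successor} of $\ell$. Let $w$ be a subsolution of size $K$ with
$w(0,x_0)\ge0$. For each hyperplane at a time $j<N$, fix a successor among the
hyperplanes at time $j+1$. Start from a hyperplane $\ell_0$ with $\ell_0(x_0)=w(0,x_0)$,
and draw $(\xi_{j+1},\ell_{j+1})$ from the law attached to $\ell_j$. In the resulting
Markov chain, $\xi_{j+1}$ is independent of the past. We write $\Ec$ for expectation over
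the chain, and $\Ec_j$ for conditional expectation given its history up to time $j$. Let
$p_j\doteq\nabla\ell_j$ and
\begin{align*}
 b_j&\doteq(\Ec_jp_{j+1}-p_j)/h, & \Delta_j&\doteq p_{j+1}-\Ec_jp_{j+1},\\
 Z_j&\doteq h^{-1/2}\,C^\top\Ec_j[\Delta_j\xi_{j+1}^\top], &
 e_j&\doteq1+|p_j|^2+|b_j|^2+h^{-1}\Ec_j|\Delta_j|^2 .
\end{align*}
Note that $|Z_j|^2\lesssim e_j$. The singular values of a matrix are denoted by
$\sigma_1\ge\sigma_2\ge\cdots$.

\begin{lemma}\label{lem:chain}
We have $\max_j\Ec|p_j|^2\lesssim1$ and $\Ec\sum_{j<N}e_j\lesssim N$. Moreover, for
$0\le r<d_1$,
\begin{equation}\label{eq:rank}
 w(0,x_0)\le V_h^r(0,x_0)+d_1\,\Ec\sum_{j<N}h\,\sigma_{r+1}(Z_j).
\end{equation}
\end{lemma}

\begin{proof}
Define $a_j$ by $p_j=ha_j+\Phi^\top\Ec_jp_{j+1}$. Apply \eqref{eq:successor} at the point
$x+a_j/(4c_0)$, and the inequality $\ell_N\le F$ at $x+p_N/(4c_0)$. By (A2),
\begin{align*}
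 \ell_j(x)+h|a_j|^2/(8c_0)&\le hc_0(1+2|x|^2)+\Ec_j\ell_{j+1}(\Psi(x,\gamma,\xi_{j+1})),\\
 \ell_N(x)+|p_N|^2/(8c_0)&\le c_0(1+2|x|^2).
\end{align*}
Sum these along the trajectory from $x_0$ with a constant control. Since
$\ell_0(x_0)\ge0$, we get $\Ec|p_N|^2+\Ec\sum h|a_j|^2\lesssim1$. Solving the backward
recursion for $p_j$ gives $\Ec|p_j|^2\lesssim1$. From $b_j=-a_j-A^\top\Ec_jp_{j+1}$ we
then get $\Ec\sum h|b_j|^2\lesssim1$. Finally,
$\sum\Ec|\Delta_j|^2=\Ec|p_N-p_0-\sum hb_j|^2\lesssim1$.

Let $\Pi_j\in\mathcal P_r$ project onto the span of $r$ leading right singular vectors of
$Z_j$. Then
\[
 \Ec_j\bigl[p_{j+1}\cdot\sqrt h\,C(I-\Pi_j)\xi_{j+1}\bigr]
 =h\tr\bigl(Z_j(I-\Pi_j)\bigr)\le hd_1\sigma_{r+1}(Z_j).
\]
Set $Y_0\doteq x_0$ and $Y_{j+1}\doteq\Psi(Y_j,\gamma_j,\Pi_j\xi_{j+1})$, where $\gamma_j$
attains the minimum in the recursion for $V_h^r(j,Y_j)$. By \eqref{eq:successor} and the
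definition of $V_h^r$,
\begin{align*}
 \ell_j(Y_j)&\le hf(Y_j,\gamma_j)+\Ec_j\ell_{j+1}(Y_{j+1})+hd_1\sigma_{r+1}(Z_j),\\
 V_h^r(j,Y_j)&\ge hf(Y_j,\gamma_j)+\Ec_jV_h^r(j+1,Y_{j+1}).
\end{align*}
Subtract, sum over $j$, and use $\ell_N\le F$.
\end{proof}

The next lemma is the discrete Krylov estimate. It says that a chain with few states
cannot follow $s$ directions of the noise at once.

\begin{lemma}\label{lem:krylov}
For $1\le s\le d_1$, $\ \Ec\sum_{j<N}h\,\sigma_s(Z_j)\lesssim\beta$, where
$\beta\doteq(Kh^{s/2})^{1/(s+2)}$.
\end{lemma}

\begin{proof}
For a set $\mathcal I$ of $s$ row indices, let $Z^{\mathcal I}$ be the corresponding
$s\times d_1$ submatrix of $Z$. Then
$\sigma_s(Z)\lesssim\max_{\mathcal I}\sigma_s(Z^{\mathcal I})$. Indeed, by the
Cauchy--Binet formula, the matrix of $s$ leading left singular vectors of $Z$ has a square
submatrix whose determinant, and hence whose least singular value, is at least
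$\binom{d_1}{s}^{-1/2}$ in modulus. So we fix $\mathcal I$ and put
$\varsigma_j\doteq\sigma_s(Z_j^{\mathcal I})$. Let $y_j\in\R^s$ consist of the coordinates
of $C^\top p_j$ in $\mathcal I$. The variable $\bar y_j\doteq\Ec_jy_{j+1}$ is a function of
$\ell_j$, so it takes values in a set $P_j$ of at most $K$ points.

Let $Q\doteq[-1/2,1/2]^s$. For continuous $u\colon Q\to\R$, the function
$u^*(y)\doteq\max_{x\in Q}\{y\cdot x-u(x)\}$ is convex and $\sqrt s$-Lipschitz. Put
$\delta\doteq h/\beta^2$ and $v\doteq\beta^2/K$, so that $v^{1/s}=\sqrt h/\beta$ and
$K\delta v=h$. We define functions $u_j$ on $Q$ backwards from $u_N\doteq0$. For
$t\in[0,\delta]^{P_j}$ let
\[
 u^t(x)\doteq\max\Bigl\{u_{j+1}(x),\ \max_{y\in P_j}\bigl(y\cdot x-u_{j+1}^*(y)+t_y\bigr)\Bigr\}.
\]
Choose $t$ to minimize $\int_Qu^t-v\sum_yt_y$, and set $u_j\doteq u^t$. Then
$u_j\ge u_{j+1}$. Comparison with $t=0$, for which $u^t=u_{j+1}$, gives
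$\int_Qu_j\le\int_Qu_{j+1}+h$. Consequently
\begin{equation}\label{eq:u0}
 u_0^*\ge-\int_Qu_0\ge-T .
\end{equation}

We claim that
\begin{equation}\label{eq:increase}
 \Ec_ju_{j+1}^*(y_{j+1})-u_j^*(\bar y_j)\ge
 \min\Bigl\{\frac h{\beta^2},\ \frac{h\varsigma_j}{2\beta\sqrt{d_1}}\Bigr\}.
\end{equation}
Write $y=\bar y_j$. If $t_y=\delta$, then $u_j^*(y)\le u_{j+1}^*(y)-\delta$, and
\eqref{eq:increase} follows from Jensen's inequality. Suppose that $t_y<\delta$. Let $S$
be the compact subset of $Q$ on which $u_j(x)=y\cdot x-u_{j+1}^*(y)+t_y$. The right
derivative of the objective in $t_y$ is $\mathrm{vol}(S)-v$, and it is non-negative. So
there are $x,x'\in S$ with $|x-x'|\ge v^{1/s}$. Both points attain the maximum defining
$u_j^*(y)$. With $\Delta\doteq y_{j+1}-y$, it follows that
\[
 u_{j+1}^*(y_{j+1})\ge u_j^*(y_{j+1})\ge u_j^*(y)+\max\{\Delta\cdot x,\Delta\cdot x'\}.
\]
Since $\Ec_j\Delta=0$, the conditional mean of the last maximum is
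\[
 \tfrac12\Ec_j|\Delta\cdot(x-x')|
 \ge\frac{\bigl|\Ec_j[\xi_{j+1}\Delta^\top](x-x')\bigr|}{2\sqrt{d_1}}
 \ge\frac{\sqrt h\,\varsigma_j\,v^{1/s}}{2\sqrt{d_1}} .
\]
This proves \eqref{eq:increase}.

The expected sum over $j$ of the left-hand side of \eqref{eq:increase} is at most
\[
 \Ec\,u_N^*(y_N)-u_0^*(y_0)+\sqrt s\;\Ec\sum_{j<N}|\bar y_j-y_j|,
\]
which is bounded by \eqref{eq:u0} and Lemma~\ref{lem:chain}. Therefore
$\Ec\sum h\min\{1/\beta,\varsigma_j\}\lesssim\beta$. It remains to note that
$\varsigma_j\le\min\{1/\beta,\varsigma_j\}+\beta\varsigma_j^2$ and
$\Ec\sum h\varsigma_j^2\lesssim1$.
\end{proof}

In the other direction, a counter with $O(m^{r/2})$ states can follow $r$ directions of
the noise for $m$ steps. We turn such counters into hyperplanes.

\begin{lemma}\label{lem:block}
Let $0\le r\le d_1$ and $L>0$, and suppose that $f$ is $L_0$-Lipschitz in $x$. For each
$\tau\in(0,1]$ there are $\Lambda,h_0>0$ with the following property. Let $h\le h_0$, let
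$m\in\mathbb N$ satisfy $|mh-\tau|\le h$, and let $G$ be convex with $\Lip(G)\le L$. Then
there are functions $w_0,\ldots,w_m$, each the maximum of at most $\Lambda m^{r/2}$ affine
functions, such that $w_m\le G$, $w_i\le\cL w_{i+1}$ for $i<m$, and
\[
 \Lip(w_0)\le\mathrm e^{mh|A|}(\Lip(G)+mhL_0),\qquad
 w_0(x)\ge\tilde\cN_\tau^r\cD_\tau G(x)-c\tau^{3/2}(1+|x|^2).
\]
Here $c$ may depend on $L$ and $L_0$, but not on $\tau$.
\end{lemma}

\begin{proof}
Take $h\le\tau^2$. The function $\hat G\doteq\cD_h^mG$ is convex and obeys the Lipschitz
bound claimed for $w_0$. Replacing $m$ controls by their average, and using the convexity
of $\Gamma$ and $f$, we find
\begin{equation}\label{eq:average}
 \hat G(x)\ge\cD_\tau G(x)-c\tau^2(1+|x|).
\end{equation}

Fix $y\in\R^d$, and a projection $\Pi\in\mathcal P_r$ whose range is spanned by the rows
of an integer $r\times d_1$ matrix $M$. Let $\chi_i\doteq M(\xi_1+\cdots+\xi_i)$ until the
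norm of this vector first exceeds $R\sqrt m$. From then on, let $\chi_i$ be an absorbing
state $\dagger$. This counter has $O(m^{r/2})$ states. By Kolmogorov's inequality,
$\Prb(\chi_m=\dagger)\to0$ as $R\to\infty$, uniformly in $m$.

Let $\zeta$ be standard normal in $\R^{d_1}$. Choose an almost everywhere continuous map
$q$ of the range of $\Pi$ into itself, with finitely many values, such that
$\Mean|\Pi\zeta-q(\Pi\zeta)|\le\tau$. Put $\bar\xi\doteq m^{-1/2}(\xi_1+\cdots+\xi_m)$. Let
$\vartheta\doteq q(\Pi\bar\xi)$ if $\chi_m\ne\dagger$, and $\vartheta\doteq q(0)$ otherwise.
Then $\vartheta$ is a function of $\chi_m$. The vector $(I-\Pi)\zeta$ is centered and
independent of $\Pi\zeta$. Hence, by the central limit theorem, we can fix $R$ so that for
all large $m$,
\begin{equation}\label{eq:clt}
 \sum_v\bigl|\Mean[(\bar\xi-v)\mathbf 1_{\{\vartheta=v\}}]\bigr|\le2\tau,
 \qquad
 \sup_{\Lip(g)\le1}|\Mean\, g(\vartheta)-\Mean\, g(\Pi\zeta)|\le2\tau ,
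\end{equation}
where $v$ runs over the values of $q$. None of these choices depends on $G$.

For each $v$, let $\ell_{0,v}$ support $\hat G$ at $y+\sqrt\tau\,Cv$. Given an affine
$\ell_{i,v}\le\cD_h^{m-i}G$, the function
\[
 z\mapsto\sup\{\ell_{i,v}(x)-hf(x,\gamma):\gamma\in\Gamma,\ \Phi x+hB\gamma=z\}
\]
is finite, concave, and below the convex function $\cD_h^{m-i-1}G$. Choose an affine
$\ell_{i+1,v}$ between the two. Then $\ell_{i,v}\le\cD_h\ell_{i+1,v}$ and
$\ell_{m,v}\le G$. Put $U_i\doteq\sqrt h\sum_{l=i+1}^m\Phi^{i-l}C\xi_l$, so that
$\Phi U_i=\sqrt h\,C\xi_{i+1}+U_{i+1}$ and $U_m=0$. For all $x$ and $\gamma$,
\begin{equation}\label{eq:pathwise}
 \ell_{i,\vartheta}(x+U_i)\le hf(x,\gamma)+hL_0|U_i|
 +\ell_{i+1,\vartheta}\bigl(\Psi(x,\gamma,\xi_{i+1})+U_{i+1}\bigr).
\end{equation}
For each possible value $a$ of $\chi_i$, define the affine function
\[
 \lambda_{i,a}(x)\doteq\Mean\Bigl[\ell_{i,\vartheta}(x+U_i)-hL_0\sum_{l=i}^{m-1}|U_l|
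 \Bigm|\chi_i=a\Bigr].
\]
Then $\lambda_{m,a}\le G$. By \eqref{eq:pathwise} and the Markov property of the counter,
$\lambda_{i,a}\le\cL(\max_{a'}\lambda_{i+1,a'})$. The slope of $\lambda_{0,0}$ is an
average of subgradients of $\hat G$. We have $\Mean|U_l|\lesssim\sqrt\tau$ and
$\Mean|U_0-\sqrt\tau\,C\bar\xi|\lesssim\tau^{3/2}$, so \eqref{eq:clt} yields
\[
 \lambda_{0,0}(y)\ge\Mean\,\hat G(y+\sqrt\tau\,C\vartheta)-c\tau^{3/2}
 \ge\Mean\,\hat G(y+\sqrt\tau\,C\Pi\zeta)-c\tau^{3/2}.
\]

Now let $y$ run over a finite $\tau^{3/2}$-net of the ball $\{|x|\le\tau^{-3/2}\}$, and
$\Pi$ over a finite $\tau$-net of $\mathcal P_r$ made of projections as above. Such a net
exists because rational subspaces are dense. Let $w_i$ be the maximum of all the resulting
$\lambda_{i,a}$. Then $w_0\ge\tilde\cN_\tau^r\hat G-c\tau^{3/2}$ on the ball. Outside the
ball, the Lipschitz bounds give an additional error of at most $c|x|\le c\tau^{3/2}|x|^2$.
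Together with \eqref{eq:average}, this proves the lemma.
\end{proof}

We can now identify the limits of the best lower bounds.

\begin{theorem}\label{thm:size}
Assume \emph{(A1)} and \emph{(A2)}.
\begin{enumerate}[(a)]
\item For $0\le r<d_1$ and all $K\ge1$,
\[
 W(N,K)\le V_h^r(0,x_0)+c\,\bigl(K/N^{(r+1)/2}\bigr)^{1/(r+3)} .
\]
\item For $0\le r\le d_1$ and $\varepsilon>0$ there is $\Lambda$ such that
$W(N,K)\ge V^r(0,x_0)-\varepsilon$ for all large $N$ and all $K\ge\Lambda N^{r/2}$.
\end{enumerate}
In particular, $W(N,K_N)\to V^r(0,x_0)$ if $K_N/N^{r/2}\to\infty$ and, when $r<d_1$, also
$K_N/N^{(r+1)/2}\to0$.
\end{theorem}

\begin{proof}
In (a), subsolutions with $w(0,x_0)<0$ can be ignored because $V_h^r\ge0$. For the others,
combine \eqref{eq:rank} with Lemma~\ref{lem:krylov} for $s=r+1$.

For (b), note that a subsolution for the costs $(f_L,F_L)$ is also one for $(f,F)$. By
\eqref{eq:truncation} we may therefore assume that $f$ and $F$ are $L_0$-Lipschitz in $x$.
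Let $\tau\doteq T/M\le1$ with $M\in\mathbb N$, and split the $N$ steps into $M$ blocks of
length $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$. Apply Lemma~\ref{lem:block} to the last
block with $G=F$, and to each earlier block with $G$ equal to the function $w_0$ of the
following block. All these $G$ have Lipschitz constant at most
$L\doteq\mathrm e^{T|A|}L_0(1+T)$. Use $w_0,\ldots,w_{m-1}$ on each block, and the last
$w_m$ at time $N$. The result is a subsolution $w$ of size at most $\Lambda N^{r/2}$.

Write $\cN=\tilde\cN_\tau^r$ and $\cD=\cD_\tau$. If $g\ge g'-\kappa(1+|x|^2)$, then
$\cN\cD g\ge\cN\cD g'-\kappa(1+c\tau)(1+|x|^2)$. The errors of the $M$ blocks thus add up to
$w(0,x_0)\ge(\cN\cD)^MF(x_0)-c\sqrt\tau$. Since $F\ge\cN F-c\sqrt\tau$, and $\cN g\ge g$ for
convex $g$,
\[
 (\cN\cD)^MF\ge\cN(\cD\cN)^MF-c\sqrt\tau\ge(\cD\cN)^MF-c\sqrt\tau .
\]
By Proposition~\ref{prop:limit}, $(\cD\cN)^MF(x_0)\to V^r(0,x_0)$ as $M\to\infty$. Fixing $M$
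large proves (b). The last assertion follows from (a), (b) and
Proposition~\ref{prop:limit}.
\end{proof}

\begin{rem}[Other sampling rules]
Assume (A3), and let $0<\varepsilon<V^{d_1}(0,x_0)-V^{d_1-1}(0,x_0)$. By
Theorem~\ref{thm:size}, the least $K$ with $W(N,K)\ge V_h(0,x_0)-\varepsilon$ is of exact
order $N^{d_1/2}$. The lower bound does not depend on how the hyperplanes are found. It
applies to any choice of trial points, including the parallel version in
\cite[Remark~3]{BF}, for which $K-1$ is the total number of simulated trajectories.
\end{rem}

\section{Convergence thresholds for the algorithm}\label{sec:thresholds}

Fix a run of the algorithm and consider the chain of $w^{(n)}$. We choose the successors as
follows. The successor of $\ell_j^0$ is $\ell_{j+1}^0$. For $k\ge1$, the successor of
$\ell_j^k$ is obtained from Lemma~\ref{lem:successor} with
$\cH=\{\ell_{j+1}^0,\ldots,\ell_{j+1}^k\}$. Equal hyperplanes with different indices are
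regarded as distinct. The chain then has the form $\ell_j=\ell_j^{k_j}$ with
\[
 n\ge k_0\ge k_1\ge\cdots\ge k_N\ge0 .
\]
We call a pair $(j,k)$ a \emph{node}. The quantities $p_j$, $Z_j$, $e_j$ are functions
$p(j,k)$, $Z(j,k)$, $e(j,k)$ of the current node. Expectations $\Ec$ refer to the chain
with the run held fixed, while $\Prb$ refers to the run.

Let $\pi(j,k)$ be the probability that the index decreases in the step from $(j,k)$. Then
\begin{equation}\label{eq:exit}
 |Z(j,k)|^2\lesssim e(j,k)\,\pi(j,k).
\end{equation}
This is clear if $\pi\ge1/2$. Otherwise $p_{j+1}$ equals $q\doteq p(j+1,k)$ with probability
at least $1/2$, so that $\Ec_j|p_{j+1}-q|^2\le3\,\Ec_j|\Delta_j|^2$. Since
$Z_j=h^{-1/2}C^\top\Ec_j[(p_{j+1}-q)\xi_{j+1}^\top]$, and the integrand vanishes unless the
index decreases, \eqref{eq:exit} follows from the Cauchy--Schwarz inequality.

So every gain from the noise uses up indices. We will show that a gain in $s$ directions
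also requires a rare event: the simulated trajectory must come close to a corner formed by
older hyperplanes.

Fix $1\le s\le d_1$. Let $m\in\mathbb N$ and $c_1,c_2,c_3>0$ be parameters. For $j<N-m$,
$k\ge1$, $z\in\R^d$ and $1\le m'\le m$, put
\begin{align*}
 \cH_{m'}&\doteq\bigl\{\ell_i^{k'}:\ k'<k,\ j<i\le j+m',\
 |\nabla\ell_i^{k'}-z|\le c_2\sqrt h\bigr\},\\
 \Sigma_{m'}(x)&\doteq\Bigl\{\frac{\nabla\ell-z}{\sqrt h}:\ \ell\in\cH_{m'},\
 \ell(x)\ge\max_{\tilde\ell\in\cH_{m'}}\tilde\ell(x)-c_3h(1+|x|)^2\Bigr\}.
\end{align*}
Let $S(j,k,z)$ be the set of those $x$ for which there exist $m'$ with
$\cH_{m'}\ne\emptyset$ and an $s$-dimensional subspace $U$ of the range of $C$ such that
\begin{equation}\label{eq:width}
 \max_{a,a'\in\Sigma_{m'}(x)}(a-a')\cdot u\ge c_1|u|\qquad\text{for all }u\in U .
\end{equation}
The set $S(j,k,z)$ is determined by the first $k-1$ iterations.

For the chain started at $(j,k)$, let $J$ be the first time at which the index differs from
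$k$, with $J\doteq N$ if there is none. Put $\cE(j,k)\doteq\Ec\sum_{i=j}^{J-1}e_i$.

\begin{lemma}\label{lem:corner}
For all $\eta,R>0$ there are parameters $m,c_1,c_2,c_3$ such that the following holds for
large $N$ and every run. If $j<N-m$, $\sigma_s(Z(j,k))\ge\eta$, $\cE(j,k)\le R$ and
$|z-p(j,k)|\le\sqrt{dh}$, then $k\ge1$ and $X_j^k\in S(j,k,z)$.
\end{lemma}

\begin{proof}
Since $Z(j,0)=0$, we have $k\ge1$. Start the chain at $(j,k)$, and consider the martingale
$M_i\doteq\sum_{l=j}^{(i\wedge J)-1}\Delta_l$. It satisfies $\Ec|M_N|^2\le Rh$. Let $U$ be the
image under $C$ of the span of $s$ leading left singular vectors of $Z(j,k)$. Set
\[
 c_1\doteq\frac{\eta}{4|C|\sqrt{d_1}},\qquad m\doteq\lceil2R^2/c_1^2\rceil,\qquad
 c_2\doteq2m+\sqrt d .
\]
For a unit vector $u\in U$ we have
$\Ec|u\cdot\Delta_j|\ge|\Ec[(u\cdot\Delta_j)\xi_{j+1}]|/\sqrt{d_1}\ge4c_1\sqrt h$. Hence
$\Ec(u\cdot M_N)^+\ge\Ec(u\cdot\Delta_j)^+\ge2c_1\sqrt h$.

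Call a path of positive probability \emph{tame} if $\sum_{i=j}^{J-1}e_i\le m$ and
$\max_i|M_i|^2\le mh$. By the inequalities of Markov and Doob, the other paths have total
probability at most $2R/m$. They contribute at most $(2R^2h/m)^{1/2}\le c_1\sqrt h$ to
$\Ec(u\cdot M_N)^+$. So for each unit vector $u\in U$ some tame path has
$u\cdot M_N\ge c_1\sqrt h$.

On a tame path $J\le j+m<N$, so the \emph{exit hyperplane} $\ell_J$ has index less than $k$.
Also $|p_i-p_j-M_i|\le mh$ for $j\le i\le J$, so all these slopes are within $c_2\sqrt h$ of
$z$. Let $j+m'$ be the largest value of $J$ on a tame path. The exit hyperplanes of tame
paths belong to $\cH_{m'}$. Once $2m\sqrt h\le c_1$, their rescaled slopes have width at
least $c_1$ in every direction of $U$. It remains to prove that these hyperplanes are nearly
maximal in $\cH_{m'}$ at the point $x\doteq X_j^k$.

Write $\mathcal O$ for terms bounded in modulus by $ch(1+|x|)^2$, where $c$ may depend on
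$m$. Call a hyperplane \emph{close} if its slope is within $c_2\sqrt h$ of $z$. Let
$j\le i<j+m'$. The node $(i,k)$ lies on a tame path, so $e(i,k)\le m$ and $\ell_i^k$ is
close. Let $\bar\gamma$ attain the minimum in $\cL\,w^{(k)}(i+1,\cdot)(X_i^k)$, and put
$y_\xi\doteq\Psi(X_i^k,\bar\gamma,\xi)$. These points are within $c\sqrt h(1+|x|)$ of $x$.
The difference of two close hyperplanes therefore takes the same value, up to $\mathcal O$,
at $x$ and at all the $y_\xi$. Let $\ell'$ be the successor of $\ell_i^k$. By
Lemma~\ref{lem:successor}, $\ell'(y_\xi)=w^{(k)}(i+1,y_\xi)$ almost surely, and
\[
 \Ec\,(\ell'-\ell_i^k)(y_\xi)
 =-hf(X_i^k,\bar\gamma)-h\,p(i,k)\cdot(AX_i^k+B\bar\gamma)=\mathcal O .
\]
Let $\ell$ be a close hyperplane of $w^{(k)}(i+1,\cdot)$. Since
$\ell(y_\xi)\le\ell'(y_\xi)$,
\begin{equation}\label{eq:above}
 \ell(x)\le\ell_i^k(x)+\mathcal O .
\end{equation}
Suppose in addition that $\ell'=\ell$ with positive probability. Then $\ell$ attains
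$w^{(k)}(i+1,\cdot)$ at one of the points $y_\xi$, say $y$. Hence
\[
 (\ell-\ell_i^k)(y)\ge\Ec\,(\ell'-\ell_i^k)(y)
 \ge\Ec\,(\ell'-\ell_i^k)(y_\xi)-c\sqrt h\;\Ec|\nabla\ell'-p(i,k)|=\mathcal O ,
\]
where we used $e(i,k)\le m$. In this case, therefore,
\begin{equation}\label{eq:equal}
 \ell(x)=\ell_i^k(x)+\mathcal O .
\end{equation}
Applying \eqref{eq:equal} to $\ell=\ell_{i+1}^k$ for $i+1<j+m'$ shows that
$\ell_i^k(x)=\ell_j^k(x)+\mathcal O$ for $j\le i<j+m'$. By \eqref{eq:above}, every member of
$\cH_{m'}$ is at most $\ell_j^k(x)+\mathcal O$ at $x$. By \eqref{eq:equal}, every exit
hyperplane of a tame path equals $\ell_j^k(x)+\mathcal O$ at $x$. Taking $c_3$ large enough
completes the proof.
\end{proof}

\begin{lemma}\label{lem:hit}
Fix $m,c_1,c_2,c_3$ and $\delta,\kappa>0$; constants may now depend on these. For large $N$,
all $\delta N\le j<N-m$, all $k\ge1$ and all $z\in\R^d$,
\[
 \Prb\bigl(X_j^k\in S(j,k,z)\bigm|\cF_{k-1}\bigr)\le P_N\doteq
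 \begin{cases}cN^{-s/2}&\text{if }d_1=d,\\ N^{-s/2+\kappa}&\text{if }d_1<d.\end{cases}
\]
\end{lemma}

\begin{proof}
We condition on $\cF_{k-1}$ and drop the index $k$. Then $S=S(j,k,z)$ is a fixed set, and
$X$ is a state sequence with adapted controls.

\emph{Step 1: the shape of $S$.} The non-empty compact subsets of a closed ball form a
compact space under the Hausdorff distance. We can therefore split $S$ into a bounded number
of classes such that, within a class, the same $m'$ works in \eqref{eq:width} and the sets
$\Sigma_{m'}(x)$ are within $c_1/4$ of each other. Fix a class $S'$, and let $\Sigma$ and $U$
belong to one of its points.

Let $L\ge1$, and let $x,x'\in S'$ have norm at most $L$. Adding the defining inequalities
for $q\in\Sigma_{m'}(x)$ and $q'\in\Sigma_{m'}(x')$ gives
$(q-q')\cdot(x-x')\ge-8c_3L^2\sqrt h$. Hence, for all $a,a'\in\Sigma$,
\[
 (a-a')\cdot(x-x')\ge-\tfrac{c_1}2|x-x'|-8c_3L^2\sqrt h .
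\]
Write $x-x'=u+v$ with $u\in U$ and $v\perp U$. By \eqref{eq:width} we can choose $a,a'$ with
$(a-a')\cdot u\le-c_1|u|$. Since $|a-a'|\le2c_2$, we obtain
\begin{equation}\label{eq:graph}
 |u|\lesssim|v|+L^2\sqrt h .
\end{equation}
Dividing $U^\perp$ into cubes of side $\sqrt h$, we see that $S'\cap\{|x|\le L\}$ is covered
by $cL^{3d}h^{(s-d)/2}$ balls of radius $\sqrt h$.

\emph{Step 2: the case $d_1=d$.} It suffices to show that
\begin{equation}\label{eq:local}
 \Prb(|X_j-y|\le\sqrt h)\lesssim j^{-d/2}\exp(-|y|^2/c)\qquad\text{for all }y\in\R^d .
\end{equation}
The claim then follows from Step~1 by summing over the shells $L-1\le|x|\le L$.

Put $Y_i\doteq C^{-1}(X_i-\Phi^{i-j}y)$. Then $Y_{i+1}=Y_i'+\sqrt h\,\xi_{i+1}$, where $Y_i'$
is known at time $i$ and $|Y_i'-Y_i|\le bh(1+|Y_i|)$ for a constant $b$. Let $0<a\le1/(4h)$,
and let $\Mean_i$ denote conditional expectation at time $i$. From
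$\cosh t\le\exp(t^2/2)$ we get
\[
 \Mean_i\exp\bigl(-\tfrac a2|Y_{i+1}|^2\bigr)
 \le\exp\bigl(-\tfrac a2(1-ah)|Y_i'|^2-\tfrac{d}2ah\bigr).
\]
Now $|Y_i'|^2\ge|Y_i|^2-2bh(|Y_i|+|Y_i|^2)$ and $2a|Y_i|\le\sqrt a\,(1+a|Y_i|^2)$. With
$\omega(a)\doteq h(a+b\sqrt a+2b)$, this yields
\begin{equation}\label{eq:gauss}
 \Mean_i\exp\bigl(-\tfrac a2|Y_{i+1}|^2\bigr)
 \le\exp\bigl(-\tfrac a2(1-\omega(a))|Y_i|^2-\tfrac d2ah+\tfrac b2h\sqrt a\bigr).
\end{equation}
Let $a_0\doteq1/(4h)$ and $a_{l+1}\doteq a_l(1-\omega(a_l))$. For small $h$ we have
$\omega(a_l)\le1/2$, so that
\[
 a_l^{-1}+h\le a_{l+1}^{-1}\le a_l^{-1}+ch(1+a_l^{-1}).
\]
Hence $1/c\le a_l\le1/((l+4)h)$ for $l\le N$. In particular, the sums
$\sum_{l<N}h\sqrt{a_l}$ and $\sum_{l<N}\omega(a_l)^2$ are bounded. Therefore
\[
 \log(j/4)\le\log(a_0/a_j)\le\sum_{l<j}\bigl(\omega(a_l)+\omega(a_l)^2\bigr)
 \le\sum_{l<j}a_lh+c .
\]
Iterating \eqref{eq:gauss} backwards from time $j$ gives
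$\Mean\exp(-|Y_j|^2/(8h))\lesssim j^{-d/2}\exp(-|Y_0|^2/c)$. This implies \eqref{eq:local}.

\emph{Step 3: the case $d_1<d$.} By Hoeffding's inequality, outside an event whose
probability is smaller than any power of $h$, we have
$|\xi_{i+1}+\cdots+\xi_{i'}|\le\sqrt{i'-i}\,\log N$ for all $i<i'\le N$. Then
$|X_i|\le c\log N$ for all $i$, so we may restrict $S'$ to this ball. Fix $l_0\in\mathbb N$
with $2^{-l_0}s<\kappa$. Put $\rho_l\doteq h^{2^{-l-1}}$, so that $\rho_{l+1}^2=\rho_l$. For
$0\le l<l_0$ let
\[
 j_0\doteq j,\qquad j_{l+1}\doteq j_l-\lceil\rho_l/h\rceil,\qquad
 \zeta_l\doteq\sqrt h\sum_{j_{l+1}<i\le j_l}\xi_i .
\]
These times are non-negative for large $N$, and $(j-j_l)h\lesssim\rho_l^2$. Outside the
exceptional event, $X_j\in S'$ therefore implies each of the events
\[
 E_l\doteq\bigl\{|\zeta_l|\le c\rho_{l+1}\log N,\ \
 \mathrm{dist}(X_{j_{l+1}}+C\zeta_l,S')\le c\rho_l\log N\bigr\},\qquad l<l_0 .
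\]
Condition on the past up to time $j_{l+1}$. Recall that $C$ is injective and that $U$ lies in
its range. By \eqref{eq:graph}, the values of $\zeta_l$ that are compatible with $E_l$ are
covered by $(\log N)^c(\rho_{l+1}/\rho_l)^{d_1-s}$ balls of radius $\rho_l$. By the bound on
the central binomial coefficient, each such ball has probability at most
$c(\rho_l/\rho_{l+1})^{d_1}$. So $E_l$ has conditional probability at most
$(\log N)^c(\rho_l/\rho_{l+1})^s$. Since $E_l$ is determined at time $j_l$, these bounds
multiply to $(\log N)^ch^{(1-2^{-l_0})s/2}$. Summing over the classes proves the claim.
\end{proof}

We are ready for the lower bounds on the number of iterations.

\begin{theorem}\label{thm:alg}
Assume \emph{(A1)} and \emph{(A2)}. For every run and every $n$,
\begin{equation}\label{eq:blind}
 w^{(n)}(0,x_0)\le V_h^0(0,x_0)+c\sqrt{n/N}.
\end{equation}
Moreover, let $0\le r<d_1$ and $\varepsilon>0$. Then, for all large $N$,
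\[
 \Prb\bigl(w^{(n)}(0,x_0)>V^r(0,x_0)+\varepsilon\bigr)\le\mathrm e^{-N}
\]
in each of the following cases:
\begin{enumerate}[(a)]
\item $d_1=d$ and $n\le\theta N^{1+(r+1)/2}$, where $\theta>0$ depends only on $\varepsilon$
and the data;
\item $d_1<d$ and $n\le N^a$, where $a<1+(r+1)/2$ is fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
The index decreases at most $n$ times, so $\Ec\sum_j\pi(j,k_j)\le n$. By \eqref{eq:exit},
Lemma~\ref{lem:chain} and the Cauchy--Schwarz inequality,
$\Ec\sum h|Z_j|\lesssim\sqrt{n/N}$. Now \eqref{eq:rank} with $r=0$ gives \eqref{eq:blind}.

Put $s\doteq r+1$, and fix $\eta\in(0,1)$. Call a node \emph{active} if
$\sigma_s(Z)\ge\eta$ and $e\le1/\eta$ there. We will show that, with probability at least
$1-\mathrm e^{-N}$, the run satisfies
\begin{equation}\label{eq:goal}
 \Ec\,\#\{j:(j,k_j)\text{ is active}\}\le\eta N .
\end{equation}
This is enough. Indeed, $\Ec\,\#\{j:e_j>1/\eta\}\lesssim\eta N$ by Lemma~\ref{lem:chain}, so
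\eqref{eq:goal} gives
\[
 \Ec\sum_jh\,\sigma_s(Z_j)\le\eta T+\Bigl(\Ec\sum_jh|Z_j|^2\Bigr)^{1/2}
 \bigl(h\,\Ec\,\#\{j:\sigma_s(Z_j)\ge\eta\}\bigr)^{1/2}\le c\sqrt\eta ,
\]
with $c$ independent of $\eta$. For small $\eta$, the theorem then follows from
\eqref{eq:rank} and Proposition~\ref{prop:limit}. From here on, constants may depend on
$\eta$.

\emph{Step 1: reduction to distinct iterations.} By \eqref{eq:exit}, there is
$\pi_0\in(0,1)$, depending only on $\eta$ and the data, such that $\pi\ge\pi_0$ at every
active node. Call a time $j$ \emph{marked} if $(j,k_j)$ is the first active node that the
chain visits with index $k_j$. Each index is left at most once. Hence
\[
 \pi_0\,\Ec\,\#\{j:(j,k_j)\text{ active}\}
 \le\Ec\,\#\{j:(j,k_j)\text{ active},\ k_{j+1}<k_j\}\le\Ec\,\#\{\text{marked times}\}.
\]
Put $\delta\doteq\pi_0\eta/5$. It suffices to bound the last expectation by $5\delta N$.

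The intervals from a marked time to the next change of index are disjoint. By the Markov
property, $\Ec\sum_{j\text{ marked}}\cE(j,k_j)\le\Ec\sum_je_j\lesssim N$. We can thus fix $R$
such that the expected number of marked times with $\cE(j,k_j)>R$ is at most $\delta N$. Take
$m,c_1,c_2,c_3$ from Lemma~\ref{lem:corner}. For large $N$, at most $2\delta N$ times lie
outside the interval $I_N\doteq[\delta N,N-m)$.

Let $z_j$ be $p_j$ rounded down to the lattice $\sqrt h\,\mathbb Z^d$. By
Lemma~\ref{lem:corner}, each remaining marked time $j$ satisfies
$X_j^{k_j}\in S(j,k_j,z_j)$. The indices $k_j$ at these times are strictly decreasing.

\emph{Step 2: a last passage estimate.} By Lemma~\ref{lem:chain}, $|z_0|\lesssim1$ and
$\Ec\sum_j|z_{j+1}-z_j|_1\lesssim N\sqrt h$, where $|\cdot|_1$ is the $\ell^1$-norm. So there
is a constant $\Lambda$ such that, for every run, the sequence $(z_j)$ belongs with
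probability at least $1-\delta$ to the non-random set
\[
 \mathcal Z\doteq\Bigl\{(z_0,\ldots,z_N)\in(\sqrt h\,\mathbb Z^d)^{N+1}:\
 |z_0|\le\Lambda,\ \sum_{j<N}|z_{j+1}-z_j|_1\le\Lambda N\sqrt h\Bigr\}.
\]
This set has at most $cN^{d/2}\,2^{(\Lambda+2d)N}\le\mathrm e^{cN}$ elements.

Let $L\doteq\lceil\delta N\rceil$. Let $\mathcal B$ be the event that there are
$z\in\mathcal Z$, times $j_1<\cdots<j_L$ in $I_N$, and indices
$n\ge k(1)>\cdots>k(L)\ge1$ such that
\[
 X_{j_l}^{k(l)}\in S\bigl(j_l,k(l),z_{j_l}\bigr)\qquad\text{for }l=1,\ldots,L .
\]
For a fixed choice of $z$, times and indices, the $l$-th of these events belongs to
$\cF_{k(l)}$, and the indices are distinct. By Lemma~\ref{lem:hit} and successive
conditioning, they all occur with probability at most $P_N^L$. Since times and indices are
both ordered, there are at most $2^N\binom nL$ ways to choose them. Thus
\[
 \Prb(\mathcal B)\le\mathrm e^{cN}\,2^N\binom nL P_N^L
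 \le\mathrm e^{cN}\,2^N\Bigl(\frac{\mathrm e\,nP_N}{\delta N}\Bigr)^L .
\]
In case (a), $nP_N/N\le c\theta$, and we take $\theta$ small. In case (b), we take
$\kappa<1+s/2-a$ in Lemma~\ref{lem:hit}, so that $nP_N/N\to0$. In both cases
$\Prb(\mathcal B)\le\mathrm e^{-N}$ for large $N$.

Consider a run outside $\mathcal B$. If $(z_j)\in\mathcal Z$, then fewer than $L$ marked times
remain in Step~1. Otherwise at most $N$ remain, and this happens with probability at most
$\delta$. Altogether, the expected number of marked times is at most
$\delta N+2\delta N+\delta N+\delta N=5\delta N$. This proves \eqref{eq:goal}.
\end{proof}

For non-degenerate noise, the last of these thresholds is attained.

\begin{theorem}\label{thm:sharp}
Assume \emph{(A1)--(A3)} and $d_1=d$. Then
$\varepsilon_0\doteq V^d(0,x_0)-V^{d-1}(0,x_0)$ is positive. For
$0<\varepsilon<\varepsilon_0$, let $n_\varepsilon$ be the first $n$ with
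$w^{(n)}(0,x_0)\ge V_h(0,x_0)-\varepsilon$. There is $\theta>0$ such that, for all large $N$
and all $\Theta>0$,
\[
 \Prb\bigl(n_\varepsilon\le\theta N^{1+d/2}\bigr)\le\mathrm e^{-N},\qquad
 \Prb\bigl(n_\varepsilon>\lceil\Theta N^{1+d/2}\rceil\bigr)
 \le c\,\varepsilon^{-1}\Theta^{-2/(d+2)} .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:limit}, $\varepsilon_0>0$ and $V_h(0,x_0)\to V^d(0,x_0)$. The first
bound follows from Theorem~\ref{thm:alg}(a), applied with $r=d-1$ and accuracy
$(\varepsilon_0-\varepsilon)/2$, since $w^{(n)}$ is non-decreasing in $n$. The second follows
from Proposition~\ref{prop:upper} and Markov's inequality.
\end{proof}

\section{The numerical experiments revisited}\label{sec:numerics}

Examples~1 and~3 of \cite{BF} treat the same five-dimensional problem without and with noise.
There $A=0$, $B=I$ and $F(x)=1+|x|^2$, the running cost is a multiple of $|\gamma|^2$, and
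$C=I/4$ in the stochastic case. Assumptions (A1)--(A3) hold with $d_1=d=5$.
Table~\ref{tab} places the reported values for $N=200$ side by side.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
weight of $|\gamma|^2$ & value without noise & lower bound with noise, $n=200$\\ \hline
$0.0$ & $2.35$ & $2.29$\\
$0.5$ & $3.35$ & $3.29$\\
$1.5$ & $5.29$ & $5.15$
\end{tabular}
\caption{Values from Tables~1 and~3 of \cite{BF}.}\label{tab}
\end{table}

In each row, the stochastic lower bound has not reached the noiseless value. This agrees with
Theorem~\ref{thm:alg}. The scale needed to get past the noiseless value is
$N^{3/2}\approx3\cdot10^3$ iterations, and the scale for convergence in
Theorem~\ref{thm:sharp} is $N^{7/2}\approx10^8$. The comparison is only indicative. Our
theorems are asymptotic, their constants are not explicit, and the implementation in
\cite{BF} approximates the one-step minimization.

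Two questions remain open. We do not know at which iteration scales the algorithm actually
reaches the intermediate levels $V^r$, $r<d_1$. For degenerate noise under (A3), our bounds
place the exponent of $N$ in the iteration count between $1+d_1/2$ and $1+d/2$, and we do not
know whether it depends on the state dimension.

\begin{thebibliography}{99}

\bibitem{AB} M.~Alfaro and I.~Birindelli. Evolution equations involving nonlinear truncated
Laplacian operators. arXiv:1903.11276, 2019.

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and
least-squares clustering. \emph{Algorithmica}, 20:61--76, 1998.

\bibitem{BS} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully
nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{BG} P.~Barros and V.~Guigues. Bidirectional SDDP with dimension-free complexity for
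solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

\bibitem{BF} G.~Bet and M.~Fischer. An algorithm to construct subsolutions of convex optimal
control problems. arXiv:2103.00936, 2021.

\bibitem{BER} P.~Blanc, C.~Esteve, and J.~D. Rossi. The evolution problem associated with
eigenvalues of the Hessian. arXiv:1901.01052, 2019.

\bibitem{BGW} M.~Braverman, S.~Garg, and D.~P. Woodruff. The coin problem with applications
to data streams. In \emph{Proc.\ 61st IEEE FOCS}, 2020.

\bibitem{BGZ} M.~Braverman, S.~Garg, and O.~Zamir. Tight space complexity of the coin
problem. In \emph{Proc.\ 62nd IEEE FOCS}, 2021.

\bibitem{BI} E.~M. Bronshteyn and L.~D. Ivanov. The approximation of convex sets by
polyhedra. \emph{Siberian Math.\ J.}, 16:852--853, 1975.

\bibitem{BSS} D.~B. Brown, J.~E. Smith, and P.~Sun. Information relaxations and duality in
stochastic dynamic programs. \emph{Oper.\ Res.}, 58:785--801, 2010.

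\bibitem{BL} R.~Buckdahn and J.~Li. Stochastic differential games and viscosity solutions of
Hamilton--Jacobi--Bellman--Isaacs equations. \emph{SIAM J.\ Control Optim.}, 47:444--475,
2008.

\bibitem{EMGM} Y.~Efroni, N.~Merlis, M.~Ghavamzadeh, and S.~Mannor. Tight regret bounds for
model-based reinforcement learning with greedy policies. In \emph{Advances in Neural
Information Processing Systems 32}, 2019.

\bibitem{Ham} J.~M. Hammersley. A few seedlings of research. In \emph{Proc.\ Sixth Berkeley
Symp.\ Math.\ Statist.\ Probab.}, volume~1, pages 345--394, 1972.

\bibitem{Kry} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{Lan} G.~Lan. Complexity of stochastic dual dynamic programming.
\emph{Math.\ Program.}, 191:717--754, 2022.

\bibitem{Lec} V.~Lecl\`ere. SDDP has polynomial iteration complexity in the horizon.
arXiv:2610.12713, 2026.

\bibitem{PP} M.~V.~F. Pereira and L.~M.~V.~G. Pinto. Multi-stage stochastic optimization
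applied to energy planning. \emph{Math.\ Program.}, 52:359--375, 1991.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J.\ Math.}, 8:171--176,
1958.

\bibitem{ZS} S.~Zhang and X.~A. Sun. Stochastic dual dynamic programming for multistage
stochastic mixed-integer nonlinear optimization. arXiv:1912.13278.

\end{thebibliography}

\end{document}
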